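# The Sharp Generalization Bound for Kernel Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel matching pursuit (KMP) selects $k$ of $m$ training inputs as basis vectors and fits their weights by least squares on the whole sample. Existing generalization analyses pay a multiple of $k\ln m$ for the selection, and pay again for the weights. We prove that the second payment is unnecessary. For every kernel and distribution, KMP satisfies the relative entropy bound of a compression scheme of size $k$, up to an additive term $O(k\ln(k\ln m))$ at fixed confidence. When $k=m^{o(1)}$ the leading term is optimal, including its constant, and is attained by KMP with a Gaussian kernel. No bound valid for arbitrary weights can achieve this: such bounds need the constant $3/2$ in place of $1$. The proof applies to a general class of algorithms that depend on the data through a low-dimensional sum. It also yields a bound for sparse kernel canonical correlation analysis in several dimensions at once.

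**Index Terms**—Generalization error, kernel methods, least squares, matching pursuit, sample compression bounds, sparse kernel canonical correlation analysis.

## I. INTRODUCTION

Kernel matching pursuit [2] builds a sparse regression function by adding one kernel column at a time. Its output involves only $k$ training inputs, but its weights depend on all $m$ examples, so it is not a compression scheme. Hussain, Shawe-Taylor, Hardoon and Dhanjal [1, Theorem 4] dealt with this by applying a Vapnik–Chervonenkis (VC) bound to each possible basis. Let $\ell_\alpha(f)$ be the probability of a residual larger than $\alpha$, and let $t$ count such residuals among the training examples outside the basis. Their bound, with confidence $1-\delta$ and binary logarithms, is

$$
\ell_\alpha(f)\le\frac{2}{m-k-t}\left[(k+1)\log\frac{4e(m-k-t)}{k+1}+k\log\frac{em}{k}+t\log\frac{e(m-k)}{t}+\log\frac{2m^2}{\delta}\right].\tag{1}
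$$

Our main result (Theorem 5) concerns the same algorithm and loss, and makes no assumption on the kernel or distribution. For $t\le(m-k)/2$ it gives

$$
\ell_\alpha(f)\le\frac{t+\sqrt{2tB_k}+B_k}{m-k},\qquad B_k=\ln\binom mk+\ln\frac1\delta+Ck\ln\Big(k\ln\frac m\delta\Big),\tag{2}
$$

where $C$ is an absolute constant. The first two terms of $B_k$ are those of a true compression scheme. The weights cost only the last term, which is doubly logarithmic in $m$.

We then show that the term $\ln\binom mk$ is necessary for KMP itself (Theorem 6). In particular, for $k=m^{o(1)}$ and fixed $\delta$, the best possible bound for a KMP regressor without training errors is

$$(1+o(1))\,\frac{k\ln m}{m}.$$

Next we determine what can be proved without using the way the weights are fitted. We give an explicit bound for arbitrary weights with leading constant $3/2$ (Theorem 7), and show that this constant cannot be lowered (Theorem 8). Thus (2) is out of reach of any VC or other uniform convergence bound over the span of the basis. We finish with an extension to sparse kernel canonical correlation analysis (Theorem 9), which addresses a question in the conclusion of [1].

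Two limitations should be noted. Our constant $C$ is large, so Theorem 7 is the bound to evaluate at moderate sample sizes. Also, when $k$ is a fixed power of $m$, the optimal constant is not determined; we show that it lies between $1$ and $3/2$.

## II. RELATED WORK

Sample compression bounds originate in [3], [4], and recent relative entropy forms appear in [5]. Their logarithmic factor is necessary for some schemes [4], [6], but can be removed for stable schemes [7], [8]. These results do not cover KMP. Indeed, least squares has no exact compression scheme of bounded size [9]. PAC-Bayesian versions allow continuous side information [10], but then bound a randomized predictor.

The strongest competitors of (2) that we know come from inserting a better VC bound into the argument of [1]. To compare them, fix $k$ and $\delta$, take $t=0$, and let $m$ grow.

| Analysis | Leading term of the bound on $m\,\ell_\alpha(f)$ |
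|---|---|
| Bound (1) | $(4k+6)\log_2m$ |
| Argument of [1] with large ghost samples [11]–[13] | $2k\ln m$ |
| Best possible bound for arbitrary weights, $k$ even (Theorems 7, 8) | $\tfrac32k\ln m$ |
| Best possible bound for KMP (Theorems 5, 6) | $k\ln m$ |

The bounds in [12], [13] already remove the logarithm multiplying $t$ in (1). When the training error rate is bounded away from zero, chaining [14] already makes the cost of the weights a lower-order term. The new content of Theorem 5 is that the same holds for small error rates, down to $t=0$.

Several of our tools are borrowed. Lemma 1 is Dudley's packing argument [16]. Using a packing to replace an input by a short message comes from communication complexity under product distributions [17] and from regularity lemmas for bounded VC dimension [18], [19]. Lemma 2 reveals a random set of coordinates, as in the pinning method [20]. Lemma 3 and Theorem 7 use the multiple ghost samples of Catoni [12], and Theorem 7 combines them with the counting method of Clarkson and Shor [15]. Our lower bounds split the problem into separate groups, as is done for abstract compression schemes in [6]. We have not found Theorem 4, the central step, in the literature.

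## III. GENERALIZATION ERROR ANALYSIS

We first collect some standard facts. We then prove a bound for a general class of learning rules, apply it to KMP, and establish its optimality.

### A. Preliminaries

Let $S=((\mathbf x_i,y_i))_{i=1}^m$ be drawn independently from a distribution $\mathcal D$, with $y_i\in\mathbb R$. All maps are assumed measurable.

*Definition 1 (Loss):* Fix $\alpha>0$. A function $f$ *errs* on $(\mathbf x,y)$ if $|f(\mathbf x)-y|>\alpha$. Its true loss $\ell_\alpha(f)$ is the $\mathcal D$-probability of an error.

*Definition 2 (One-Sided Relative Entropy):* For $a<p$, let

$$\mathrm{kl}(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}=\int_a^p\frac{s-a}{s(1-s)}\,ds.$$

For $a\ge p$, let $\mathrm{kl}(a\|p)=0$. For $0\le\tau\le\mu$, let $H(\tau,\mu)=\int_\tau^\mu(1-\tau/s)\,ds$.

For $a<p<1$ we have the elementary inequalities

$$\frac{(p-a)^2}{2p}\le\mathrm{kl}(a\|p)\le\frac{(p-a)^2}{p(1-p)},\qquad H(na,np)\le n\,\mathrm{kl}(a\|p)\le\frac{H(na,np)}{1-p}.\tag{3}$$

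Also $H(\tau,\mu)\ge(\mu-\tau)^2/(2\mu)$. The inequality $\ln(1+s+s^2/2)\le s$ for $s\ge0$ gives

$$H(\tau,\mu)\le B\quad\Longrightarrow\quad\mu\le\tau+\sqrt{2\tau B}+B.\tag{4}$$

Besides the Chernoff and Hoeffding bounds, we use three known results.

*Theorem 1 (Sign Patterns; Warren, Pollack–Roy, see [21, Sec. 6.2]):* Any $r\ge1$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(50\Delta r)^p$ sign patterns in $\{-,0,+\}^r$.

*Theorem 2 (Upper Bound Theorem [22], Weak Form):* An intersection of $r$ closed halfspaces in $\mathbb R^k$ has at most $2\binom r{\lfloor k/2\rfloor}$ vertices.

*Theorem 3 (Binomial Estimates [23], [24]):* Let $X\sim\mathrm{Bin}(n,p)$. Then $\Pr\{X\ge\lfloor np\rfloor\}\ge1/2$. For integers $0\le\tau<np$,

$$\Pr\{X\le\tau\}\ge\Phi\big(-\sqrt{2n\,\mathrm{kl}(\tau/n\|p)}\big),$$

where $\Phi$ is the standard normal distribution function.

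We also need the following packing bound.

*Lemma 1:* Let $\mathcal F$ be a family of maps on a finite probability space. Suppose it has at most $(Kr)^d$ restrictions to any $r$ points, for all $r\ge1$, where $K,d\ge1$. For $0<\gamma\le1$, there is a subfamily of size at most $(8Kd/\gamma)^{2d}$ such that each member of $\mathcal F$ disagrees with some member of the subfamily with probability at most $\gamma$.

*Proof:* Suppose $P\ge2$ members disagree pairwise with probability greater than $\gamma$. Draw $r=\lceil2\gamma^{-1}\ln P\rceil\le4\gamma^{-1}\ln P$ independent points. They distinguish all pairs with positive probability, since $\binom P2e^{-\gamma r}<1$. Hence $P\le(4K\gamma^{-1}\ln P)^d$. Using $\ln P\le2dP^{1/(2d)}$ gives $P\le(8Kd/\gamma)^{2d}$. A maximal such subfamily has the required property. ∎

### B. Additive Rules

Least squares depends on its examples only through their summed second moments. We isolate this property, and describe a predictor by the set of examples on which it errs.

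*Definition 3 (Additive Rule):* An additive rule on an example space $\mathcal Z$ consists of a map $\psi:\mathcal Z\to\mathbb R^p$ and a jointly measurable family of sets $E(s)\subseteq\mathcal Z$, $s\in\mathbb R^p$. Given $z_1,\dots,z_n$, it outputs

$$\hat E=E\Big(\sum_{i=1}^n\psi(z_i)\Big).$$

It has *complexity* $(v,d)$, where $1\le v\le d$, if the following holds for all $r\ge1$ and all $z_1,\dots,z_r$ and $s_1,\dots,s_r$. As $s$ ranges over $\mathbb R^p$:

1. the vector $(\mathbb 1[z_j\in E(s)])_{j\le r}$ takes at most $(2r)^v$ values;
2. the vector $(\mathbb 1[z_j\in E(s+s_j)])_{j\le r}$ takes at most $(2r)^d$ values.

The first condition is the usual growth condition. The second lets us cut the sample into a few blocks and summarize each block by a short message, so that the messages almost always determine $\hat E$. A short message carries little information about its block. Consequently, most candidate error sets look alike given the messages, and the union bound only needs to cover a few representatives.

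The next two lemmas make this precise. For $0<\lambda\le1$, write

$$h_E(z)=\lambda\big(\mathcal D(E)-\mathbb 1_E(z)\big).$$

Then $|h_E|\le1$, $\mathbb Eh_E=0$ and $\mathbb Eh_E^2\le\lambda^2\mathcal D(E)$.

*Lemma 2:* Let $\mathcal D$ have finite support $\mathcal Z$, let $b\ge1$, and let $\mathcal C$ be a family of subsets $E\subseteq\mathcal Z$ satisfying $n\lambda^2\mathcal D(E)\le1/(5b^2)$. Call $(z_1,\dots,z_n)$ *typical* if, for every $E\in\mathcal C$ and every interval $I\subseteq\{1,\dots,n\}$,

$$\sum_{i\in I}\big(h_E(z_i)+h_E(z_i)^2\big)\le1,\qquad\lambda^2\sum_{i=1}^n\mathbb 1_E(z_i)\le b.\tag{5}$$

(a) A sample from $\mathcal D^n$ is atypical with probability at most $|\mathcal C|(n^2+1)e^{1-b}$.

(b) Let $A$ be a set of typical samples with $\mathcal D^n(A)\ge e^{-b}$, and put

$$L_E(A)=\mathbb E\Big[\prod_{i=1}^n(1+h_E(z_i))\,\Big|\,A\Big].$$

Then $0\le L_E(A)\le e$ for $E\in\mathcal C$. Moreover, there is a measure $\pi_A$ on $\mathcal Z$ of mass at most $2b$ such that

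$$|L_E(A)-L_F(A)|^2\le8e^4b\,\pi_A(E\triangle F)\qquad\text{for all }E,F\in\mathcal C.\tag{6}$$

*Proof:* (a) Put $X=b(h_E+h_E^2)$. On $E$ we have $X\le0$. Off $E$ we have $h_E=\lambda\mathcal D(E)\le1/(2b)$, so $X\le1$. Therefore

$$\mathbb Ee^X\le1+\mathbb EX+\mathbb EX^2\le1+5b^2\lambda^2\mathcal D(E)\le1+1/n.$$

Likewise $\mathbb Ee^{\lambda^2\mathbb 1_E}\le1+2\lambda^2\mathcal D(E)\le1+1/n$. By Markov's inequality, each condition in (5) fails with probability at most $e^{1-b}$. A union bound proves (a).

(b) The bound $L_E(A)\le e$ follows from (5). In the rest of the proof the sample has law $\mathcal D^n(\cdot\mid A)$. The relative entropy of this law with respect to $\mathcal D^n$ is at most $b$.

For an index set $V$ not containing $i$, let $f_{i,V}$ be the conditional density of $z_i$ given $(z_j)_{j\in V}$, with respect to $\mathcal D$. Put

$$J_i(V)=\mathbb E\int f_{i,V}\ln f_{i,V}\,d\mathcal D.$$

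This quantity is nonnegative, and by convexity it is nondecreasing in $V$. Take independent uniform times $\theta_1,\dots,\theta_n\in[0,1]$, independent of the sample, and let $U=\{j:\theta_j<1/2\}$. The chain rule for relative entropy gives

$$\sum_iJ_i(\{j:\theta_j<\theta_i\})\le b.$$

The event $\theta_i\ge1/2$ has probability $1/2$ and is independent of $U\setminus\{i\}$. On this event the $i$th conditioning set contains $U\setminus\{i\}$. Hence $\sum_i\mathbb E_UJ_i(U\setminus\{i\})\le2b$.

Write $f_i=f_{i,U\setminus\{i\}}$, and let expectations now include $U$. Define

$$\pi_A(W)=\sum_i\mathbb E\int_W(\sqrt{f_i}-1)^2\,d\mathcal D.$$

Its mass is at most $2b$, because $\int(\sqrt f-1)^2d\mathcal D\le\int f\ln f\,d\mathcal D$ for every density $f$.

Fix $E,F\in\mathcal C$ and let $W=E\triangle F$. Set $g_{ij}=h_E(z_j)$ for $j<i$ and $g_{ij}=h_F(z_j)$ for $j>i$, and define

$$Y_i=\prod_{j\in U\setminus\{i\}}(1+2g_{ij}).$$

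For every sample in $A$, averaging over $U$ and using (5) gives

$$\mathbb E_UY_i=\prod_{j\ne i}(1+g_{ij}),\qquad\mathbb E_UY_i^2=\prod_{j\ne i}(1+2g_{ij}+2g_{ij}^2)\le e^4.$$

We telescope the difference of the two products. In the $i$th term we condition on $U$ and $(z_j)_{j\in U\setminus\{i\}}$, which determine $Y_i$. This yields

$$L_E(A)-L_F(A)=\sum_i\mathbb E\big[Y_i\,(h_E-h_F)(z_i)\big]=-\lambda\sum_i\mathbb E\Big[Y_i\int(\mathbb 1_E-\mathbb 1_F)(f_i-1)\,d\mathcal D\Big].$$

Factor $f_i-1=(\sqrt{f_i}-1)(\sqrt{f_i}+1)$ and apply the Cauchy–Schwarz inequality:

$$
\begin{aligned}
|L_E(A)-L_F(A)|^2&\le\pi_A(W)\cdot2\lambda^2\sum_i\mathbb E\Big[Y_i^2\int_W(f_i+1)\,d\mathcal D\Big]\\
&=\pi_A(W)\cdot2\lambda^2\sum_i\mathbb E\big[Y_i^2\big(\mathbb 1_W(z_i)+\mathcal D(W)\big)\big]\\
&\le\pi_A(W)\cdot2e^4(2b+1).
\end{aligned}
$$

The last step averages over $U$ first, and then uses (5) and $n\lambda^2\mathcal D(W)\le1$. This proves (6). ∎

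*Lemma 3:* Let $M_1,\dots,M_q$ be independent random elements of a finite set. Let $\mathcal F$ be a finite nonempty family of functions from that set to $[0,3]$, with $\mathbb EF(M_a)\le1$ for all $F$ and $a$. Suppose that for any $q^2$ points, some subfamily of size at most $\mathcal N$ approximates every $F\in\mathcal F$ to within $1/q$ on those points. Then

$$\mathbb E\max_{F\in\mathcal F}\prod_{a=1}^qF(M_a)\le e^5\mathcal N.$$

*Proof:* Form a $q\times q$ array of independent variables $M_{a,j}$, where $M_{a,j}$ has the law of $M_a$. Put

$$\bar F_a=\frac1q\sum_jF(M_{a,j}),\qquad R=\max_F\prod_a\frac{F(M_{a,1})}{\bar F_a+2/q}.$$

Condition on the first column and choose $F$ to maximize the product of the numerators. The denominators are then independent, with means at most $1+5/q$. Jensen's inequality gives $\mathbb ER\ge e^{-5}\,\mathbb E\max_F\prod_aF(M_a)$.

By exchangeability, $\mathbb ER$ is unchanged if each $M_{a,1}$ in the numerator is replaced by $M_{a,j_a}$, with $j_1,\dots,j_q$ independent and uniform. Condition on the array, and let $\mathcal G$ be an approximating subfamily for it. The modified $R$ is at most

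$$\sum_{G\in\mathcal G}\prod_a\frac{G(M_{a,j_a})+1/q}{\bar G_a+1/q}.$$

Each product has mean one over $j_1,\dots,j_q$. Hence $\mathbb ER\le\mathcal N$. ∎

We can now bound the loss of any additive rule.

*Theorem 4:* There is an absolute constant $C_0$ with the following property. Apply an additive rule of complexity $(v,d)$ to $n\ge3$ independent examples from any distribution $\mathcal D$. Let $\ell=\mathcal D(\hat E)$, and let $\hat\ell$ be the fraction of the examples lying in $\hat E$. For $1\le u\le n$ and $\Gamma=d(u+\ln n)$,

$$\Pr\big\{\hat\ell\le\tfrac12,\ n\,\mathrm{kl}(\hat\ell\|\ell)\ge u\big\}\le\Gamma^{C_0v}e^{-u}.\tag{7}$$

*Proof:* Call the event in (7) *bad*. All implied constants below are absolute. Since $\Gamma\ge2$, constant factors can be absorbed into $\Gamma^{O(v)}$. In particular, the claim is trivial for $u<3$.

*Step 1: Reduction to finite support.* Let $N=60n^2$. Draw $N$ points from $\mathcal D$, with empirical distribution $\mathcal D_N$, and select $n$ of their indices uniformly with replacement. The indices are distinct with probability at least $1/2$. Given this, the selected points have law $\mathcal D^n$ and are independent of the other $N-n$ points. By Theorem 3, with conditional probability at least $1/2$,

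$$\mathcal D_N(\hat E)\ge\ell-\frac{n+1}N\ge\ell-\frac1{30n}.$$

On the bad event, choose $p\in(\hat\ell,\ell]$ with $n\,\mathrm{kl}(\hat\ell\|p)=u$. Then

$$1\ge\mathrm{kl}(\hat\ell\|p)\ge-\ln2+\tfrac12\ln\frac1{1-p},$$

so $1/(1-p)\le4e^2<30$. The nondecreasing function $\mathrm{kl}(\hat\ell\|\cdot)$ is therefore $30$-Lipschitz on $[0,p]$. It follows that $n\,\mathrm{kl}(\hat\ell\|\mathcal D_N(\hat E))\ge u-1$.

At the cost of a factor $4$ and of replacing $u$ by $u-1$, it thus suffices to prove (7) for $u\ge2$ when $\mathcal D$ is supported on at most $N$ points. From now on $\mathcal Z$ denotes this support, and all sets are restricted to it. The family $\mathcal C$ of possible outputs has at most $(2N)^v$ members.

The Chernoff and union bounds show that the bad event has probability at most $(2N)^ve^{-u}$. This proves the claim if $n\le\Gamma^{C_1}$, for any absolute constant $C_1$. We may therefore assume $n>\Gamma^{C_1}$, with $C_1$ large. Hoeffding's inequality then gives

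$$\Pr\{\hat\ell\le1/2,\ \ell>3/4\}\le(2N)^ve^{-n/8}\le e^{-u},$$

so we need only consider $\ell\le3/4$.

*Step 2: Passage to a product.* Define

$$\mathcal C_\lambda=\{E\in\mathcal C:n\lambda^2\mathcal D(E)\le32u\}.$$

We claim that on the bad event with $\ell\le3/4$, some $\lambda=(1-1/u)^j$ with integer $0\le j\le u\ln n$ satisfies

$$\hat E\in\mathcal C_\lambda,\qquad\prod_{i=1}^n\big(1+h_{\hat E}(z_i)\big)\ge e^{u-1}.\tag{8}$$

Choose $x\in[\hat\ell,\ell)$ with $n\,\mathrm{kl}(x\|\ell)=u$, and put $\lambda_0=(\ell-x)/(\ell(1-\ell))$. By (3), $\lambda_0\ge n^{-1/2}$ and $n\lambda_0^2\ell\le32u$. The function

$$G(\lambda)=\sum_i\ln\big(1+\lambda(\ell-\mathbb 1_{\hat E}(z_i))\big)$$

is concave on $[0,\lambda_0]$ and vanishes at $0$. Since $\hat\ell\le x$,

$$G(\lambda_0)=n\hat\ell\ln\frac x\ell+n(1-\hat\ell)\ln\frac{1-x}{1-\ell}\ge u.$$

Hence $G\ge u-1$ on $[(1-1/u)\lambda_0,\lambda_0]$. If $\lambda_0\le1$, this interval contains one of the listed values of $\lambda$. If $\lambda_0>1$, then $\ell\le32u/n\le1/u$. In that case $(1-1/u)\lambda_0\le(1-\ell)\lambda_0\le1$, and the interval contains $\lambda=1$. This proves the claim.

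There are at most $\Gamma^2$ listed values. It remains to fix one, with $\mathcal C_\lambda$ nonempty, and bound the probability of (8) by $\Gamma^{O(v)}e^{-u}$.

*Step 3: Replacing blocks by messages.* Put $\gamma=e^{-u}/n$ and $P=(16Nd/\gamma)^{2d}$. Since $v\le d\le n$, we can choose $b\ge1$ with $b=O(\Gamma)$ such that

$$Pe^{-b}\le\gamma,\qquad(2N)^v(n^2+1)e^{1-b}\le\gamma.$$

Let $q=\lceil320ub^2\rceil=O(\Gamma^3)$. These constants do not depend on $C_1$, so we may assume $q\le n$. Split the sample into $q$ nonempty blocks $S_1,\dots,S_q$, each of size at most $2n/q$. Because $64u/q\le1/(5b^2)$, Lemma 2 applies to each block with the family $\mathcal C_\lambda$.

Fix a block $a$, and let $\nu_a$ be the law of the sum of $\psi$ over all other blocks. A value $s$ of the sum over block $a$ defines a map $s'\mapsto E(s+s')$. By condition 2 of Definition 3, these maps have at most $(2Nr)^d$ restrictions to any $r$ points. Lemma 1 therefore partitions the possible values of $S_a$ into at most $P$ classes, so that the maps of any two values in one class disagree with $\nu_a$-probability at most $2\gamma$.

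Split each class into its typical and atypical parts. The *message* $M_a$ is the part containing $S_a$, tagged with the index $a$. Call a message *good* if it is a typical part of probability at least $e^{-b}$. By Lemma 2(a) and the choice of $b$,

$$\Pr\{M_a\text{ is not good}\}\le2\gamma.$$

Given the messages, draw each $S_a'$ independently from the conditional law of $S_a$ given $M_a$. Let $\hat E'$ be the output on these new blocks. The pairs $(S_a,S'_a)$ are independent across $a$, and $S'_a$ has the same law as $S_a$. Replace the old blocks by the new ones, one at a time. When block $a$ is replaced, the sum over the other blocks has law $\nu_a$ and is independent of $(S_a,S_a')$. Hence

$$\Pr\{\hat E\ne\hat E'\}\le2q\gamma.$$

Define $L_E(A)$ as in Lemma 2 for good messages $A$, and as $0$ otherwise. Given the messages and $\hat E'$, the original blocks are independent, and $S_a$ has its conditional law given $M_a$. Markov's inequality, applied to the product in (8) with $\hat E'$ in place of $\hat E$, gives

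$$\Pr\{(8)\text{ holds}\}\le4q\gamma+e^{1-u}\,\mathbb E\max_{E\in\mathcal C_\lambda}\prod_{a=1}^qL_E(M_a).\tag{9}$$

*Step 4: Covering.* We have $0\le L_E\le e$. Also $\mathbb EL_E(M_a)\le1$, since the product defining $L_E$ is nonnegative with mean one.

Take any $q^2$ messages, and let $\pi$ be the sum of the measures $\pi_A$ over the good ones. Its mass is at most $2bq^2$. If $\pi\ne0$, apply Lemma 1 to the indicator functions of the sets in $\mathcal C_\lambda$, using condition 1 of Definition 3, the normalization of $\pi$, and accuracy $(16e^4b^2q^4)^{-1}$. We obtain at most

$$\mathcal N=(256e^4vb^2q^4)^{2v}=\Gamma^{O(v)}$$

sets such that every $E\in\mathcal C_\lambda$ satisfies $\pi(E\triangle F)\le(8e^4bq^2)^{-1}$ for one of them, $F$. If $\pi=0$, a single set suffices. By (6), $|L_E-L_F|\le1/q$ on all the given messages.

Lemma 3 now bounds the right side of (9) by $(4+e^6\mathcal N)e^{-u}$, as required. ∎

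A VC argument gives (7) with a prefactor polynomial in $n$. For additive rules the prefactor is polynomial in $u+\ln n$.

### C. Kernel Matching Pursuit

Let $\kappa$ be a kernel with kernel matrix $\mathbf K$ on $S$. For an index set $\mathbf i$ of size $k$, put $\phi(\mathbf x)=(\kappa(\mathbf x_i,\mathbf x))_{i\in\mathbf i}$. Call $\mathbf i$ *admissible* if the columns of $\mathbf K[:,\mathbf i]$ are linearly independent, as is assumed in [1]. The least squares regressor on an admissible set is

$$f_{\mathbf i}(\mathbf x)=\phi(\mathbf x)^\top\mathbf G^{-1}\mathbf g,\qquad\mathbf G=\sum_{j=1}^m\phi(\mathbf x_j)\phi(\mathbf x_j)^\top,\qquad\mathbf g=\sum_{j=1}^my_j\phi(\mathbf x_j).$$

---

**Algorithm 1:** Kernel matching pursuit with prefitting [2]

**Input:** sample $S$, kernel $\kappa$, sparsity $k$.

1. Start with $\mathbf i=\emptyset$.
2. Repeat $k$ times: among the indices that keep $\mathbf i$ admissible, add one that minimizes the resulting sum $\sum_j(f_{\mathbf i}(\mathbf x_j)-y_j)^2$.

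**Output:** $\mathbf i$ and $f_{\mathbf i}$.

---

The following is our main result. Throughout, $t$ is the number of training errors outside $\mathbf i$.

*Theorem 5:* There is an absolute constant $C$ such that the following holds for every kernel and distribution. Fix $\alpha>0$, $m\ge8$ and $\delta\in(0,1)$, and define $B_k$ as in (2). With probability at least $1-\delta$, for every $k\ge1$ with $B_k\le m-k$ and every admissible $\mathbf i$ of size $k$ with $t\le(m-k)/2$,

$$\mathrm{kl}\Big(\frac t{m-k}\,\Big\|\,\ell_\alpha(f_{\mathbf i})\Big)\le\frac1{m-k}\left[\ln\binom mk+\ln\frac1\delta+Ck\ln\Big(k\ln\frac m\delta\Big)\right].\tag{10}$$

In particular, the output of KMP satisfies (2) whenever $t\le(m-k)/2$, under any stopping rule.

*Proof:* Fix $\mathbf i$ and condition on the examples it indexes. This fixes $\phi$, and the other $n=m-k$ examples remain independent.

Take $\psi(\mathbf x,y)=(\phi(\mathbf x)\phi(\mathbf x)^\top,\,y\phi(\mathbf x))\in\mathbb R^{k^2+k}$. Let $E(\mathbf G,\mathbf g)$ consist of the examples satisfying

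$$\det\mathbf G\ne0,\qquad\big(y\det\mathbf G-\phi(\mathbf x)^\top\mathrm{adj}(\mathbf G)\,\mathbf g\big)^2>\alpha^2(\det\mathbf G)^2.$$

Translate the argument of $E$ by the fixed contribution of the basis examples. We obtain an additive rule whose output is the error set of $f_{\mathbf i}$ whenever $\mathbf i$ is admissible.

Each output is empty or has the form $\{(y-\mathbf w^\top\phi(\mathbf x))^2>\alpha^2\}$ with $\mathbf w\in\mathbb R^k$. By Theorem 1, the count in condition 1 is at most $(100r)^k+1\le(2r)^{7k}$. The vector in condition 2 is determined by the signs of $2r$ polynomials of degree at most $2k$. Its count is therefore at most $(200kr)^{k^2+k}\le(2r)^{16k^3}$. Thus the rule has complexity $(7k,16k^3)$.

Put $T=k\ln(m/\delta)\ge\max\{2,k,\ln m\}$. For large $C$ we have $3\le B_k\le(C+1)T^2$. Apply Theorem 4 with $u=B_k\le n$. Here

$$\Gamma\le16(C+2)T^5\le T^{9+\log_2(C+2)}.$$

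If $C\ge1+7C_0(9+\log_2(C+2))$, the probability that $\mathbf i$ violates the statement is at most

$$\Gamma^{7C_0k}e^{-B_k}\le T^{-k}\,\delta\binom mk^{-1}\le2^{-k}\,\delta\binom mk^{-1}.$$

Summing over $\mathbf i$ and $k$ proves (10). Inequality (2) follows from (3) and (4), and is trivial when $B_k>m-k$. ∎

The gain is larger when the search is restricted. Following [25], one may examine only $c$ randomly chosen indices at each step.

*Corollary 1:* Fix $k$. If $\mathbf i$ is selected from a family $\mathcal I$ of $k$-element index sets that is independent of $S$, then $\binom mk$ may be replaced by $|\mathcal I|$ in Theorem 5. In particular, with probability at least $1-\delta$, KMP with $c$ random candidates per step either has $t>0$ or satisfies

$$\ell_\alpha(f_{\mathbf i})\le\frac{k\ln c+\ln(1/\delta)+Ck\ln(k\ln(m/\delta))}{m-k}.$$

*Proof:* Restrict the final union bound to $\mathcal I$. Given the random seed of the restricted search, at most $c^k$ index sets are reachable. ∎

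For fixed $k$, $c$ and $\delta$, this is of order $(\ln\ln m)/m$, whereas the VC argument gives $(\ln m)/m$.

### D. A Matching Lower Bound

We now show that the greedy search can incur the full cost of choosing a basis, even with noiseless bounded outputs.

*Theorem 6:* Fix $\epsilon\in(0,1)$. Let the integers $1\le k\le m^{1-\epsilon}$ and $\tau\ge0$ depend on $m$, with $k\tau=o(m)$. Use the kernel $\kappa(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2}$. For each large $m$ there are a Euclidean input space, a finitely supported distribution and an $\alpha>0$ such that, with probability $1-o(1)$, Algorithm 1 makes at most $k\tau$ training errors and

$$(m-k)\,\mathrm{kl}\Big(\frac{k\tau}{m-k}\,\Big\|\,\ell_\alpha(f_{\mathbf i})\Big)\ge(1-\epsilon)\,k\ln\frac mk.$$

*Proof:* Put $\sigma=(1-\epsilon)\ln(m/k)$ and $J=\lfloor m/(k\ln^2m)\rfloor$. Define $\mu>\tau$ by $H(\tau,\mu)=\sigma$, and let $p=2k\mu/(m-k)$. By (4), $p=o(1)$.

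*The distribution.* There are $k$ equally likely groups. Each is a translate of the following configuration in $\mathbb R^{J+1}$, which has orthonormal basis $\mathbf e_0,\dots,\mathbf e_J$. Let $\beta=\sqrt{(\ln2)/J}$, and let $a>0$ be small.

- With probability $1/2$, the example is a *candidate* $a\mathbf e_j$, with $j$ uniform in $\{1,\dots,J\}$. Its output is $1$.
- With probability $1/2$, it is a *probe* $\beta\big(\sqrt{J-\sum_j\omega_j}\,\mathbf e_0+\sum_j\omega_j\mathbf e_j\big)$, where $\omega_1,\dots,\omega_J$ are independent Bernoulli$(p)$ variables. Its output is $1/2$.

Within a group, let $\chi_j$ be the indicator of the probes with $\omega_j=1$, and let $N_j$ count these probes in the sample.

*The sample.* Put $\xi=4\sqrt{k\ln m/m}$. By the Chernoff and union bounds, with probability $1-o(1)$ every candidate appears, and every group contains $(1\pm\xi)m/(2k)$ examples of each type. Condition on the groups and types of all examples and on the candidates drawn, and assume this event holds.

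In each group the counts $N_j$ are independent. Each is stochastically dominated by $\mathrm{Bin}(n_+,p)$, where $n_+=\lceil(1+\xi)m/(2k)\rceil$. We have $\mu\le n_+p=\mu(1+O(\xi))$ and $\xi^2\mu\le8p\ln m=o(\sigma)$. Since $\mu-\tau\le\sqrt{2\mu\sigma}$,

$$H(\tau,n_+p)=\sigma+O\big(\xi\sqrt{\mu\sigma}+\xi^2\mu\big)=(1+o(1))\sigma.$$

By (3) and Theorem 3, $\Pr\{N_j\le\tau\}\ge e^{-(1+o(1))\sigma}$. As $Je^{-(1+o(1))\sigma}\ge m^{\epsilon^2-o(1)}$, with probability $1-o(1)$ every group has $\min_jN_j\le\tau$.

*The algorithm.* Fix $m$ and a sample with these properties. First set all kernel values between different groups to zero. On the support of its own group, the kernel function of candidate $j$ equals $y+a\beta\chi_j+O(a^2)$ as $a\to0$. Let $Y$ be the sum of the squared training outputs in the group. The least squares fit $f$ on this single column satisfies

$$f-y=a\beta\Big(\chi_j-\frac{N_j}{2Y}\,y\Big)+O(a^2)\tag{11}$$

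throughout the group. Its residual sum of squares on the group is

$$a^2\beta^2\Big(N_j-\frac{N_j^2}{4Y}\Big)+O(a^3).$$

The leading term is strictly increasing in $N_j$, because $N_j\le2Y$.

The column of a sampled probe has value $1$ at that probe and tends to $1/2$ at the candidates. The corresponding outputs are $1/2$ and $1$. Its residual sum of squares therefore stays bounded away from zero. For small $a$, the best column in a group is thus a candidate minimizing $N_j$.

Selecting that column reduces the residual sum of squares by $Y-O(a^2)$, where $Y\ge1$. Any later selection in the same group gains only $O(a^2)$. Hence KMP selects one minimizing candidate from each group.

Take $\alpha=a\beta/2$. For the selected candidates, $N_j/(2Y)\le\tau/(2Y)=o(1)$. By (11), the error set in each group is exactly $\{\chi_j=1\}$. There are at most $k\tau$ training errors, and the true loss is $p/2=k\mu/(m-k)$. The claimed inequality follows from (3), since $H(k\tau,k\mu)=k\sigma$.

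There are finitely many possible samples, so one value of $a$ works for all those considered. Finally, restore the true kernel and move the groups far apart. Columns at distinct sample points are linearly independent, both for the Gaussian kernel and in the block diagonal limit. All least squares fits therefore converge to those analyzed above. The comparisons that exclude other selections and determine the error sets are strict, so they persist at a large finite separation. ∎

For $k=m^{o(1)}$ and fixed $\delta$, we have $B_k=(1+o(1))k\ln(m/k)$. Since $\epsilon$ is arbitrary, the leading constant in (10) is optimal.

### E. Arbitrary Weights

Bound (1) holds for every function in the span of the basis. We now find the optimal constant for such bounds when $t=0$.

*Theorem 7:* Fix $\alpha>0$, $1\le k\le m/2$, $\lambda\in(0,1]$ and an integer $Q\ge2$. With probability at least $1-\delta$, every index set $\mathbf i$ of size $k$ and every $f=\mathbf w^\top\phi$ satisfy

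$$\lambda\Big(1-\frac1Q\Big)^2(m-k)\,\ell_\alpha(f)\le t\ln\frac1{1-\lambda}+\ln\binom mk+\ln\binom{2Qm}{\lfloor k/2\rfloor}+\Big\lceil\frac k2\Big\rceil\ln\frac{2Q^2}\lambda+\ln\frac{2^{k+1}}\delta,$$

where $0\cdot\infty=0$.

*Proof:* Fix $\mathbf i$ and condition on its examples. Make the other $n=m-k$ examples the first column of an independent $n\times Q$ array. Let $\mathcal T$ be the family of sets of positions that arise as error sets when $\mathbf w$ varies. We claim that for $0<\theta<1$,

$$\sum_{T\in\mathcal T}(1-\theta)^{|T|}\le2^{k+1}\binom{2Qn}{\lfloor k/2\rfloor}\theta^{-\lceil k/2\rceil}.\tag{12}$$

Each position imposes two affine inequalities on $\mathbf w$, and an error violates exactly one of them. Choose a witness $\mathbf w$ for each $T$. Increase $\alpha$ slightly, and then perturb the inequalities into general position, preserving the violations of every witness. Each $T$ now corresponds to a distinct open cell of a hyperplane arrangement. The closure of this cell contains a vertex that violates at most $|T|$ inequalities, and each vertex borders $2^k$ cells.

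Retain each inequality independently with probability $\theta$. A vertex violating $j$ inequalities is a vertex of the retained polyhedron with probability $\theta^k(1-\theta)^j$. By Theorem 2, the expected number of vertices of that polyhedron is at most $2\theta^{\lfloor k/2\rfloor}\binom{2Qn}{\lfloor k/2\rfloor}$. This proves (12).

Let $t(T)$ count the positions of $T$ in the first column, and set

$$Z=\max_{T\in\mathcal T}(1-\lambda)^{t(T)}e^{\lambda(1-1/Q)|T|/Q}.$$

Under independent random permutations within the rows, $(1-\lambda)^{t(T)}$ has mean at most $e^{-\lambda|T|/Q}$. Thus $\mathbb EZ$ is at most the right side of (12) with $\theta=1-e^{-\lambda/Q^2}\ge\lambda/(2Q^2)$.

On the other hand, Jensen's inequality gives, for every $f$,

$$\mathbb E[Z\mid\text{first column}]\ge(1-\lambda)^te^{\lambda(1-1/Q)^2n\ell_\alpha(f)}.$$

Apply Markov's inequality to this conditional expectation, and take a union bound over $\mathbf i$. ∎

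For $t=0$, fixed $\delta$ and any $k=o(m)$, the choices $\lambda=1$ and $Q=\lceil\ln(m/k)\rceil$ give

$$\ell_\alpha(f)\le\Big(\frac32+o(1)\Big)\frac{k\ln(m/k)}m.$$

As a numerical example, take $m=10^5$, $k=20$, $t=0$ and $\delta=0.05$. Bound (1) is about $0.0128$, while Theorem 7 with $\lambda=1$ and $Q=20$ gives about $0.0045$.

*Theorem 8:* Fix $\epsilon\in(0,1)$, and let $k\le m^{1-\epsilon}$ be even. Use the linear kernel and $\alpha=1$. For each large $m$ there is a distribution such that, with probability $1-o(1)$, some expansion on $k$ training inputs has no training errors and has true loss

$$\frac32(1-\epsilon)\frac{k\ln(m/k)}m.$$

*Proof:* Take $\sigma$ and $J$ as in Theorem 6, and choose distinct angles $\theta_1,\dots,\theta_J\in[\pi/6,\pi/3]$. All outputs are zero. Use $k/2$ mutually orthogonal groups, each with orthonormal vectors $\mathbf e_j,\mathbf e'_j$ for $0\le j\le J$. For each $1\le j\le J$, a group contains:

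- the candidates $(\mathbf e_0+\mathbf e_j)/4$ and $(\mathbf e'_0+\mathbf e'_j)/4$, each of mass $2\ln m/m$;
- probes of three types, $2\mathbf e_j$, $2\mathbf e_j'$ and $\mathbf r_j=\cos\theta_j\,\mathbf e_0+\sin\theta_j\,\mathbf e_0'$, each of mass $\sigma/m$.

The total mass is $o(1)$, and the rest is placed at the origin.

With probability $1-o(1)$, all candidates appear. Multinomial counts are negatively associated [26], so all $J$ probes of a given type in a given group appear with probability at most

$$\big(1-(1-\sigma/m)^m\big)^J\le\exp\big(-m^{\epsilon^2-o(1)}\big).$$

With probability $1-o(1)$, each group therefore has unobserved probes $2\mathbf e_i$, $2\mathbf e'_j$ and $\mathbf r_l$. In that group use the weight vector

$$\rho\big(\cos\theta_l\,(\mathbf e_0+\mathbf e_i)+\sin\theta_l\,(\mathbf e_0'+\mathbf e_j')\big),$$

which is a combination of two candidates. For $\rho>1$ sufficiently close to $1$, it errs on exactly those three probes. Summing over the groups gives true loss $3k\sigma/(2m)$ and no training errors. ∎

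## IV. EXTENSIONS: SPARSE KERNEL CANONICAL CORRELATION ANALYSIS

The sparse canonical correlation algorithm of [1] selects $k$ paired examples and solves a canonical correlation problem in the resulting features. The bound in [1, Theorem 9] covers one projection direction, and its authors ask for a treatment of several directions without a union bound over them. Theorem 4 provides one.

For an index set $\mathbf i$, let $\phi_x,\phi_y\in\mathbb R^k$ be the kernel features of the two views. Let $\mathbf C_{xx},\mathbf C_{xy},\mathbf C_{yy}$ be their empirical second moment matrices. Call $\mathbf i$ admissible if $\mathbf C_{xx}$ and $\mathbf C_{yy}$ are positive definite. For $1\le r\le k$, choose $\mathbf W_x,\mathbf W_y\in\mathbb R^{k\times r}$ to maximize $\mathrm{tr}(\mathbf W_x^\top\mathbf C_{xy}\mathbf W_y)$ subject to

$$\mathbf W_x^\top\mathbf C_{xx}\mathbf W_x=\mathbf W_y^\top\mathbf C_{yy}\mathbf W_y=\mathbf I_r.$$

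Break ties lexicographically. A pair is an error if $\|\mathbf W_x^\top\phi_x-\mathbf W_y^\top\phi_y\|>\alpha$. Define $\ell_\alpha$ and $t$ accordingly.

*Theorem 9:* There is an absolute constant $C'$ such that the following holds. Fix $\alpha>0$, $m\ge8$ and $\delta\in(0,1)$, and put

$$B_{k,r}=\ln\binom mk+\ln\frac1\delta+C'kr\ln\Big(k\ln\frac m\delta\Big).$$

With probability at least $1-\delta$, for all $r\le k$ with $B_{k,r}\le m-k$ and all admissible $\mathbf i$ of size $k$ with $t\le(m-k)/2$,

$$(m-k)\,\mathrm{kl}\Big(\frac t{m-k}\,\Big\|\,\ell_\alpha\Big)\le B_{k,r}.$$

*Proof:* Condition on the basis examples. The error set, taken to be empty in the inadmissible case, is a function of the three moment matrices. It is therefore the output of an additive rule. An error is a quadratic condition on $2kr$ weights, so Theorem 1 gives $v=14kr$.

For a fixed pair, membership in the error set says that there exist feasible weights which err on the pair, and that no feasible weights are better or are equally good and lexicographically earlier. Together with positive definiteness, this is a first-order formula in the matrix entries. It has two quantifier blocks, $O(k^2)$ variables, and $O(k^2)$ polynomials of degree at most three.

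We use quantifier elimination [27] in the following form. A formula with two quantifier blocks, at most $w$ variables in total, and $s$ polynomials of degree at most $\Delta\ge2$ is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(s\Delta)^{O(w^3)}$. Theorem 1 then gives condition 2 of Definition 3 with $d=(2k)^{O(1)}$.

Apply Theorem 4 with $u=B_{k,r}$. With $T=k\ln(m/\delta)$, we have $\Gamma\le(C'+2)T^{O(1)}$. For large $C'$, the failure probability for a given $\mathbf i$ and $r$ is at most $2^{-k-r}\delta\binom mk^{-1}$. Summing over $\mathbf i$, $k$ and $r$ completes the proof. ∎

The number of projection directions thus enters only the term that is doubly logarithmic in $m$.

## V. CONCLUSION

For sparsity $k=m^{o(1)}$, kernel matching pursuit has the same worst-case generalization bound, to leading order, as a compression scheme of size $k$. The choice of basis accounts for the whole leading term. The weights contribute less because least squares depends on the sample through a low-dimensional sum, a property that bounds for arbitrary weights cannot exploit.

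Two questions remain. The first is whether the term $k\ln k$ in (10) can be removed, which would close the gap between $1$ and $3/2$ when $k$ is a power of $m$. The second is whether the dependence on $\ln n$ in Theorem 4 can be removed when there are no training errors.
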